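# A Short Proof of the Convergence Rates of Subspace Correction Methods for Uniformly Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

One short argument gives the convergence rates of Tai and Xu for both the parallel and the successive subspace correction method. The differential of the functional is assumed to be uniformly monotone and Hölder continuous on the initial level set. The decomposition is assumed to be stable and to satisfy a strengthened Cauchy–Schwarz inequality. The error is estimated before each iteration instead of after it, and the resulting constants are no larger than the original ones. For the successive method, the strengthened inequality must hold for a triangular partial sum. The original proof also uses this, and an example shows that the original estimate can fail if only the full sum is bounded.

## 1 Introduction

Domain decomposition and multigrid iterations are instances of subspace correction, see [3], [17]. For convex minimization in a Banach space, Tai and Xu [15, Theorems 3.3 and 3.4] estimated the energy error $d_n$ of the parallel and the successive method. The decay is geometric when the convexity exponent $p$ equals the smoothness exponent $q$, and algebraic when $p>q$. We refer throughout to the report [15]; the journal version is [16].

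The proofs in [15] bound the error at the end of an iteration and arrive at the implicit recursion $d_{n+1}^r\le C^*(d_n-d_{n+1})$. This has two costs. In the parallel method, the new iterate has to be joined to each local minimizer by a separate, cyclically reordered chain of corrections. The implicit recursion is then solved by comparison with a differential equation.

Later works treat the two methods separately. Chen, Hu and Wise [4, §3] give a short proof for the successive method in a Hilbert space with $p=q=2$, again at the end of the iteration. Badea [1] treats constrained problems, and Park [13] finds the exact contraction factor of the successive method for composite quadratic problems. For the parallel method, Park [12] identifies the iteration with a gradient method, see also [9], [10]. That theory allows nonsmooth terms and has a better exponent for $p>q$ than those obtained here. It requires a variational characterization of the step, an optimization over a step length and a distinction between large and small errors. It does not cover the successive method in a fixed order.

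In this work we bound the error at the *start* of the iteration. Every local minimizer is reached from that point by corrections that the algorithm has actually made. Hence one computation covers both methods and all exponents. It gives the explicit recursion $d_n^r\le C(d_n-d_{n+1})$, which is solved in one line. None of the devices listed above is needed, and the only lemma is an integration along a segment. The conditions are those of [15], except that for the successive method we state a triangular sum condition which [15] uses tacitly, see §3.2 and §3.4.

The ingredients are known. The descent estimate and the idea of testing with a stable decomposition of the error are taken from [15]. Estimates at the start of an iteration occur in the linear theory [3], [17], in the analysis of cyclic block gradient descent by Beck and Tetruashvili [2], and in [12]. The solution of the explicit recursion is classical, see [14, Chapter 2]. Our contribution is to combine them into a single proof of both theorems with no loss in the constants.

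## 2 The optimization problem and the two algorithms

Let $V$ be a reflexive Banach space with norm $\|\cdot\|$, and let $F:V\to\mathbb R$ be convex. We seek a solution $u$ of

$$\min_{v\in V}F(v), \tag{1}$$

using subspaces $V_i$ with

$$V=V_1+\cdots+V_m. \tag{2}$$

Given a point $x_i\in V$, the $i$-th local problem is to find $e_i\in V_i$ such that $y_i=x_i+e_i$ satisfies

$$F(y_i)\le F(x_i+v_i),\qquad\forall v_i\in V_i. \tag{3}$$

Both algorithms start from some $u^0\in V$ and repeat the following steps for $n=0,1,\dots$. We suppress the dependence of $x_i,e_i,y_i$ on $n$.

**Algorithm 2.1** *[Parallel method, with fixed weights $\alpha_i>0$, $\sum_i\alpha_i\le1$].*

1. *Solve (3) with $x_i=u^n$ for every $i$.*
2. *Put $u^{n+1}=u^n+\sum_i\alpha_ie_i=(1-\sum_i\alpha_i)u^n+\sum_i\alpha_iy_i$.*

**Algorithm 2.2** *[Successive method].*

1. *Solve (3) for $i=1,\dots,m$ in turn, with $x_1=u^n$ and $x_i=y_{i-1}$ for $i>1$.*
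2. *Put $u^{n+1}=y_m$.*

We suppose that the minima in (1) and (3) are attained. This is the case if $F$ is lower semicontinuous and coercive and the $V_i$ are closed, see [6, Chapter II].

## 3 Convergence rates of the algorithms

### 3.1 Conditions on $F$

The level set $B=\{v\in V:F(v)\le F(u^0)\}$ is convex. It contains $u$ and, by induction, all the points $u^n,x_i,y_i$. We assume that $F$ is Gateaux differentiable and that, for some $K,L>0$ and $p\ge q>1$,

$$\begin{aligned}
\langle F'(w)-F'(v),w-v\rangle&\ge K\|w-v\|^p,\\
\|F'(w)-F'(v)\|_{V'}&\le L\|w-v\|^{q-1},
\end{aligned}\qquad\forall v,w\in B. \tag{5}$$

In [15] these inequalities are stated on all of $V$, and their local use is discussed informally. The restriction to $B$ is what gives content to the case $p>q$. On a whole space $V\ne\{0\}$, (5) would imply $Kt^p\le Lt^q$ for all $t>0$, and hence $p=q$.

The optimality conditions for (1) and (3) are

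$$F'(u)=0,\qquad \langle F'(y_j),v_j\rangle=0,\quad\forall v_j\in V_j. \tag{6}$$

The error will be measured by $d_n=F(u^n)-F(u)$.

**Lemma 3.1** *Let (5) hold. If $x,y\in B$ and $\langle F'(y),x-y\rangle=0$, then*

$$\frac Kp\|x-y\|^p\le F(x)-F(y)\le\frac Lq\|x-y\|^q.$$

*Proof.* Put $h=x-y$. The function $t\mapsto F(y+th)$ is convex and differentiable, hence $C^1$. Its derivative equals $\langle F'(y+th)-F'(y),h\rangle$. By (5), this lies between $Kt^{p-1}\|h\|^p$ and $Lt^{q-1}\|h\|^q$ for $0<t\le1$. Integrate over $(0,1)$. □

### 3.2 Conditions on the space decomposition

Define $\sigma$ by $\frac{q-1}p+\frac1\sigma=1$. The first condition is that, for some $C_1>0$, every $v\in V$ has a splitting

$$v=\sum_{j=1}^m v_j,\qquad v_j\in V_j,\qquad\Big(\sum_{j=1}^m\|v_j\|^\sigma\Big)^{1/\sigma}\le C_1\|v\|. \tag{7}$$

The second is a strengthened Cauchy–Schwarz inequality, with a constant $C_2>0$, on a set of index pairs $\Lambda\subset\{1,\dots,m\}^2$:

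$$\sum_{(i,j)\in\Lambda}\langle F'(w_i+z_i)-F'(w_i),v_j\rangle\le C_2\Big(\sum_{i=1}^m\|z_i\|^p\Big)^{\frac{q-1}p}\Big(\sum_{j=1}^m\|v_j\|^\sigma\Big)^{\frac1\sigma} \tag{8}$$

whenever $z_i\in V_i$, $v_j\in V_j$ and $w_i,\,w_i+z_i\in B$.

Condition (15) of [15] contains (8) for the full square. This implies (8) for the diagonal $\{i=j\}$ with the same $C_2$. Indeed, setting $z_k=v_k=0$ for $k\ne i$ bounds the $i$-th diagonal term by $C_2\|z_i\|^{q-1}\|v_i\|$, and Hölder's inequality sums these bounds. The parallel method needs nothing more.

The successive method needs (8) for a triangle. The same is true in [15], where the condition is applied to a triangular sum in (37); triangular conditions are stated explicitly in [4] and [13]. The estimates of $C_2$ for domain decomposition and multigrid in [15, §§4–5] bound each term by a nonnegative number, and any such argument gives (8) for every $\Lambda$. The appendix shows what happens if only the full square is assumed.

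### 3.3 The convergence of the parallel and the successive method

**Theorem 3.2** *Set $\alpha=\min_i\alpha_i$ and $\Lambda=\{i=j\}$ for Algorithm 2.1. Set $\alpha=1$ and $\Lambda=\{i\le j\}$ for Algorithm 2.2. Assume (5), (7), and (8) for this $\Lambda$, and let*

$$r=\frac{p(p-1)}{q(q-1)},\qquad C=\Big(\frac Lq\Big)^r\Big(\frac{C_1C_2}K\Big)^{\frac p{q-1}}\frac p{\alpha K}. \tag{9}$$

*Then, for all $n\ge0$,*

$$d_n^r\le C\,(d_n-d_{n+1}), \tag{10}$$

*and the following estimates hold.*

1. *If $r=1$, that is $p=q$, then*
$$d_{n+1}\le\Big(1-\frac1C\Big)d_n\le\frac C{1+C}\,d_n. \tag{11}$$

2. *If $r>1$, then, with the conventions $0^{1-r}=\infty$ and $\infty^{1/(1-r)}=0$,*
$$d_{n+1}\le\Big(\frac{r-1}C+d_n^{1-r}\Big)^{\frac1{1-r}}\le\Big(\frac{r-1}C(n+1)+d_0^{1-r}\Big)^{\frac1{1-r}}. \tag{12}$$

*Proof.* Both algorithms satisfy

$$d_n-d_{n+1}\ge\alpha\sum_i\big(F(x_i)-F(y_i)\big),\qquad F'(y_j)-F'(u^n)=\sum_{i:\,(i,j)\in\Lambda}\big(F'(y_i)-F'(x_i)\big). \tag{13}$$

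For Algorithm 2.1, the first relation follows from the convexity of $F$ and the second from $x_j=u^n$. For Algorithm 2.2, both sums telescope.

Put $S=\sum_i\|e_i\|^p$. By (6), Lemma 3.1 applies to each pair $x_i,y_i$, so

$$d_n-d_{n+1}\ge\frac{\alpha K}p\,S. \tag{14}$$

Split $u-u^n=\sum_jv_j$ as in (7). Using in turn (5), (6), (13), and (8) with (7), we get

$$\begin{aligned}
K\|u-u^n\|^p&\le\langle F'(u)-F'(u^n),u-u^n\rangle\\
&=\sum_j\langle F'(y_j)-F'(u^n),v_j\rangle\\
&=\sum_{(i,j)\in\Lambda}\langle F'(y_i)-F'(x_i),v_j\rangle\;\le\;C_1C_2\,S^{\frac{q-1}p}\|u-u^n\|.
\end{aligned} \tag{15}$$

Since $qr=p(p-1)/(q-1)$, Lemma 3.1 for the pair $u^n,u$, followed by (15) and (14), gives

$$d_n^r\le\Big(\frac Lq\Big)^r\|u-u^n\|^{qr}\le\Big(\frac Lq\Big)^r\Big(\frac{C_1C_2}K\Big)^{\frac p{q-1}}S\le C\,(d_n-d_{n+1}).$$

This is (10), and for $r=1$ it yields (11). If $r>1$ and $d_{n+1}>0$, then

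$$d_{n+1}^{1-r}-d_n^{1-r}=(r-1)\int_{d_{n+1}}^{d_n}\frac{dt}{t^r}\ge(r-1)\frac{d_n-d_{n+1}}{d_n^r}\ge\frac{r-1}C.$$

Thus $d_{n+1}^{1-r}\ge d_n^{1-r}+(r-1)/C$, which also holds if $d_{n+1}=0$. This inequality and its iterates give (12). □

### 3.4 The estimates of Tai and Xu

Theorems 3.3 and 3.4 of [15] assert that $d_{n+1}\le\frac{C^*}{1+C^*}d_n$ if $r=1$. If $r>1$, they assert (12) with $1/C$ replaced by $\xi_0/C^*$, for some $\xi_0=\xi_0(d_0,C^*,r)\in[0,1]$. For the successive method, $C^*$ is the constant $C$ of (9). For the parallel method,

$$C^*=\Big(\frac Lq\Big)^r\left[\frac{C_1C_2}K\Big(\alpha_{\max}^{\frac{(p-1)(q-1)}p}+\alpha_{\min}^{-\frac{q-1}p}\Big)\right]^{\frac p{q-1}}\frac pK,$$

where $\alpha_{\max}$ and $\alpha_{\min}$ are the largest and the smallest weight. Deleting the term with $\alpha_{\max}$ leaves exactly $C$, so $C<C^*$. The bounds (11) and (12) increase with $C$. Hence Theorem 3.2 gives both sets of estimates, with the best admissible value $\xi_0=1$.

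**Remark 3.1** The proof in [15] for the successive method uses (8) on the complementary triangle $\{i>j\}$. Our argument also gives the original estimates under that condition alone. Split $u^{n+1}-u=\sum_jv_j$ as in (7). Then

$$K\|u^{n+1}-u\|^p\le\sum_j\langle F'(u^{n+1})-F'(y_j),v_j\rangle=\sum_{i>j}\langle F'(y_i)-F'(x_i),v_j\rangle\le C_1C_2S^{\frac{q-1}p}\|u^{n+1}-u\|.$$

Lemma 3.1 and (14) now give $d_{n+1}^r\le C(d_n-d_{n+1})$. By the mean value theorem, $d_n^r-d_{n+1}^r\le rd_0^{r-1}(d_n-d_{n+1})$. Adding the two inequalities gives (10), and hence (11) and (12), with $C+rd_0^{r-1}$ in place of $C$. For $r=1$ the factor is $1-\frac1{C+1}=\frac C{1+C}$. For $r>1$ we obtain $\xi_0=C/(C+rd_0^{r-1})$, which is the value found in [15, (78)] through the differential equation.

**Remark 3.2** By convexity, $d_n\le\langle F'(u^n),u^n-u\rangle$. Together with (15), this gives

$$d_n\le K\Big(\frac{C_1C_2}K\,S^{\frac{q-1}p}\Big)^{\frac p{p-1}}.$$

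Therefore Theorem 3.2 remains true with $r$ replaced by $(p-1)/(q-1)$ and $L/q$ replaced by $K$. For $p>q$ this yields $d_n=O(n^{-(q-1)/(p-q)})$, the order obtained in [1] for the successive method.

## 4 An application

Let $\Omega$ be a bounded domain and $1<s<\infty$. Let $V$ be a closed subspace of $W_0^{1,s}(\Omega)$, for example a finite element space, with $\|v\|=\|\nabla v\|_{L^s}$. For $f\in V'$, take

$$F(v)=\frac1s\int_\Omega|\nabla v|^s\,dx-\langle f,v\rangle.$$

It is known that both inequalities in (5) hold on every bounded set, with $p=\max(s,2)$ and $q=\min(s,2)$, see [5, §5.3], [7]. Since $F$ is coercive, $B$ is bounded and (5) is satisfied.

Each term of (8) is at most $L\|z_i\|^{q-1}\|v_j\|$. By Hölder's inequality, (8) then holds for every $\Lambda$ with $C_2=mL$. So Theorem 3.2 applies to both algorithms for any decomposition into closed subspaces that satisfies (7). The bounds depend on the decomposition only through $m$ and $C_1$. For overlapping domain decomposition, $m$ can be taken as the number of colors, plus one if a coarse space is used.

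## 5 Appendix

This appendix is not used in §3. It shows that, for Algorithm 2.2, assuming (8) only on the full square costs a logarithmic factor. The logarithmic loss, and the use of Toeplitz matrices to exhibit it, go back to Oswald [11]. For the dyadic splitting in the linear case, see also Griebel and Oswald [8].

**Proposition 5.1**

1. *If (8) holds on the full square with constant $C_2$, then it holds on $\{i\le j\}$ with constant $(1+\lceil\log_2m\rceil)C_2$.*

2. *For each $m\ge2$ there are a quadratic functional, a decomposition into $m$ subspaces and an initial value with the following properties. Condition (5) holds on all of $V$ with $p=q=2$ and $K=L=1$. Condition (7) holds with $C_1=\sqrt2$, and (8) holds on the full square with $C_2=3/2$. The errors of Algorithm 2.2 satisfy $1-d_2/d_1=O((\log m)^{-2})$ as $m\to\infty$.*

*Proof.* 1. Setting $z_i=0$ for $i\notin I$ and $v_j=0$ for $j\notin J$ gives (8) on a rectangle $I\times J$, with the sums on the right restricted to $I$ and $J$. By Hölder's inequality, (8) then holds with constant $C_2$ on any union of rectangles $I_k\times J_k$ in which the $I_k$ are pairwise disjoint and the $J_k$ are pairwise disjoint. The diagonal is such a union.

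For $i<j$, write $i-1$ and $j-1$ with $\lceil\log_2m\rceil$ binary digits, and classify the pair by the highest position at which the digits differ. Each class is again such a union, with one rectangle for each common string of higher digits. Summing over the classes and the diagonal proves the claim.

2. Regard $V=\mathbb C^m$ as a real space, and let $V_j$ be the $j$-th complex coordinate axis. Write $|\cdot|$ for the Euclidean norm and $\iota=\sqrt{-1}$. Define the Hermitian matrix

$$A_{jk}=\frac1{2\pi}\int_0^{2\pi}\Big(\frac12+\frac\theta{2\pi}\Big)\exp\big(-\iota(j-k)\theta\big)\,d\theta=\begin{cases}1,&j=k,\\[2pt]\dfrac{\iota}{2\pi(j-k)},&j\ne k.\end{cases}$$

Parseval's identity gives $\frac12|v|^2\le v^*Av\le\frac32|v|^2$. Put $\|v\|^2=v^*Av$ and $F(v)=\frac12\|v\|^2$, so that $u=0$. The two norms agree on each $V_j$, and the full sum in (8) equals $\operatorname{Re}\,(\sum_jv_j)^*A(\sum_iz_i)$ whatever the base points are. This gives the stated constants.

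Let $N$ be the strictly lower triangular part of $A$, and let $e^n=u^{n+1}-u^n$. The local conditions in (6) read

$$Au^n=-(I+N)e^n,\qquad\text{and hence}\qquad Au^{n+1}=N^*e^n.$$

Any $e^0$ can be produced by a suitable $u^0$. The matrix $N^*$ is strictly upper triangular with no zero on its superdiagonal, so $Au^1$ can be any vector with last entry zero. Consequently $e^1$ can be any vector for which the last entry of $(I+N)e^1$ vanishes. With $H_k=\sum_{l=1}^k1/l$ and $H_0=0$, choose

$$e^1=\Big(1,\dots,1,-\frac{\iota H_{m-1}}{2\pi}\Big).$$

Then $(Au^1)_j=-1-\iota H_{j-1}/(2\pi)$ for $j<m$. Therefore, for large $m$ and an absolute constant $c>0$,

$$d_1\ge\frac13|Au^1|^2\ge\frac1{12\pi^2}\sum_{j<m}H_{j-1}^2\ge c\,m(\log m)^2.$$

Both bounds of Lemma 3.1 coincide here, so $d_1-d_2=\frac12|e^1|^2=O(m)$. Dividing by $d_1$ completes the proof. □

In this example, Theorem 3.4 of [15], with its condition (15) read only for the full sum, would give $C^*=9/2$ and $d_2\le\frac9{11}d_1$ for every $m$. This is false for large $m$. Under that reading, part 1 and Theorem 3.2 give the estimates with $C_2$ multiplied by $1+\lceil\log_2m\rceil$. Part 2 shows that the order of this factor cannot be improved when $p=q=2$.
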